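# On the time scales of curvature and their effect on the noise floor of stochastic gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thomas et al. (2020) bounded the suboptimality of preconditioned stochastic gradient in terms of a curvature matrix, a noise matrix and the preconditioner. Their noise floor can grow linearly with the condition number of the preconditioned problem. Later last-iterate analyses reduce this dependence to a logarithm. We show that the right factor is the number of octaves in which the preconditioned Hessian can have an eigenvalue, which can stay bounded while the condition number diverges. A second term, which we also determine, takes over near the edge of stability. Our bound needs only the original assumptions, covers every stable stepsize and every horizon, and does not require the matrices to commute. Among dimension-free bounds, it is optimal up to universal constants for every choice of the three matrices in which the curvature bound is at least twice the strong convexity constant.

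## 1 Introduction

Consider minimizing an expected loss $f(\theta)=\mathbb E_\omega[\ell(\theta,\omega)]$ over $\theta\in\mathbb R^d$. Stochastic gradient with stepsize $\alpha>0$ and symmetric preconditioner $M\succ0$ draws independent samples $\omega_k$ and iterates
$$\theta_{k+1}=\theta_k-\alpha M\nabla\ell(\theta_k,\omega_k).$$
Throughout, the stochastic gradients are unbiased, $f$ is twice differentiable, $\mu>0$, and for all $\theta$
$$\mu I\preceq\nabla^2f(\theta)\preceq H,\qquad \operatorname{Cov}_\omega[\nabla\ell(\theta,\omega)]\preceq S. \tag{1}$$
How large can the suboptimality $\Delta_k=f(\theta_k)-\min f$ be?

Extending a result of Schmidt (2014), Thomas et al. (2020, Proposition 2) proved under (1) that
$$\mathbb E[\Delta_k]\le(1-2\alpha\mu\mu_M)^k\Delta_0+\frac{\alpha}{4\mu\mu_M}\operatorname{Tr}(HMSM), \tag{2}$$
where $\mu_M=\lambda_{\min}(M-\frac\alpha2MHM)$ must be positive. The noise floor of Scott et al. (2025) is similarly the product of a condition number and a noise level.

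Last-iterate analyses using convexity do better and lose only a logarithm (Shamir and Zhang, 2013; Liu and Zhou, 2024). For $L$-smooth convex functions, variance at most $\sigma^2$, $M=I$ and $\alpha L\le3/2$, Grimmer and Shen (2026) found the exact worst-case noise term,
$$\frac{L\alpha^2\sigma^2}{2}\sum_{j=0}^{k-1}\frac1{1+2j\alpha L}. \tag{3}$$
Condat and Richtárik (2026) extended this to proximal steps. Hu and Ouyang (2026) express the exact worst case for smooth, possibly strongly convex, functions as a semidefinite program.

These exact results describe curvature and noise by scalars. We determine the order of the worst case as a function of the matrices. Our contributions are:

- We prove an explicit bound in which the logarithm is replaced by a count of *occupied time scales*. It can be smaller, by an unbounded factor, than any bound using only the scalar constants.
- We cover the whole stability range. Near its edge, noise in flat directions can be amplified by the sharpest direction, which does not happen for quadratics.
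- We prove a matching lower bound for every $H\succeq2\mu I$, every $S$ and $M$, every stable stepsize and every horizon.

## 2 Time scales: definitions and an example

### 2.1 Normalized matrices

Absorbing the stepsize and the preconditioner gives the matrices
$$A=\alpha\mu M,\qquad B=\alpha M^{1/2}HM^{1/2},\qquad\Sigma=\alpha M^{1/2}SM^{1/2}.$$
Let $a_1\le\dots\le a_d$ and $b_1\le\dots\le b_d$ be the eigenvalues of $A$ and $B$. We call the stepsize *stable* if $b_d<2$. This is equivalent to $\mu_M>0$, and we assume it from now on. Put
$$\delta=2-b_d,\qquad\rho=\max\{1-a_1,\;b_d-1\},\qquad\nu=\operatorname{Tr}(\Sigma B)=\alpha^2\operatorname{Tr}(HMSM).$$

We measure the noise that the curvature makes visible within $t$ steps by
$$P(t)=\operatorname{Tr}\big(\Sigma\,tB(I+tB)^{-1}\big).$$
The function $P(t)$ is nondecreasing and $P(t)/t$ is nonincreasing. Moreover, $P(t)\le t\nu$ and $P(t)\le\operatorname{Tr}\Sigma=\alpha\operatorname{Tr}(MS)$.

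### 2.2 Occupied scales

The normalized Hessian is a symmetric matrix $Q$ with $A\preceq Q\preceq B$. We call such matrices *admissible*. The set of their eigenvalues is exactly
$$\Lambda=\bigcup_{i=1}^d\,[a_i,b_i].$$
One inclusion is Weyl's monotonicity principle. The other follows from the continuity of eigenvalues along the segment from $A$ to $B$.

A small eigenvalue $\lambda$ relaxes in about $1/\lambda$ steps. We therefore define the set of *occupied scales* as
$$\mathcal T=\big\{\tau\in\{1,2,4,8,\dots\}:\ \Lambda\cap(1/\tau,\,2/\tau]\neq\emptyset\big\}.$$

**Example 1 (Two learning rates).** Take $H=2\mu I$, $\alpha=1/(2\mu)$, $S=I$ and $M=\operatorname{diag}(1,\varepsilon)$ with $\varepsilon$ small. The preconditioned problem has condition number $b_d/a_1=2/\varepsilon$. However, $\Lambda=[\varepsilon/2,\varepsilon]\cup[1/2,1]$, so at most four scales are occupied.

## 3 Time scales in optimization

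### 3.1 Convergence rates

Proofs are deferred to Appendix A. The letters $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

#### 3.1.1 General setting

**Proposition 1 (Function value).** *Under (1), for every stable stepsize and every $k\ge1$,*
$$\mathbb E[\Delta_k]\le14\,\rho^{2k}\Delta_0+C\,N_k,$$
*where*
$$N_k=P(k)+\sum_{\tau\in\mathcal T,\ \tau\le k}P(\tau)+\min\{k,1/\delta\}\,\nu .$$

Up to constants, this is never worse than (2). We show in Appendix A.4 that $\rho^2\le1-2\alpha\mu\mu_M$, and that $N_k$ is at most $24$ times the noise term of (2).

The proof uses Moreau envelopes as potentials, following Grimmer and Shen (2026) and Condat and Richtárik (2026). It also uses the decrease of an envelope to control its gradient, as do Davis and Drusvyatskiy (2019). The new step is that a gap in $\Lambda$, however wide, can be crossed at the cost of a single scale.

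#### 3.1.2 Optimality

The *$n$-fold replication* of $(H,S,M)$ is $(H\otimes I_n,\ S\otimes I_n/n,\ M\otimes I_n)$. It repeats each direction $n$ times and divides the noise evenly among the copies. We call a bound *dimension-free* if replication leaves it unchanged. This is the case for (2), (3) and Proposition 1.

**Proposition 2 (Matching lower bound).** *Let $H\succeq2\mu I$, $S\succeq0$ and $M\succ0$, and let $\alpha$ be stable. For every $k\ge1$ and $\bar\Delta\ge0$, there are a finite average of $C^\infty$ losses satisfying (1) for some replication of $(H,S,M)$, and a starting point with $\Delta_0\le\bar\Delta$, such that*
$$\mathbb E[\Delta_k]\ge c\,\big(\rho^{2k}\bar\Delta+N_k\big).$$

Some room between $\mu I$ and $H$ is necessary, since $H=\mu I$ forces $f$ to be quadratic. For an arbitrary $H\succeq\mu I$, Proposition 2 can be applied with $\mu/2$ in place of $\mu$. This can only increase $\rho$ and $N_k$. So the bound of Proposition 1 is always attained, up to constants, by a $(\mu/2)$-strongly convex function.

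Like Rubbens et al. (2025) and Hu and Ouyang (2026), we obtain hard instances by interpolating a function through all possible trajectories. Our observation is that noise creates slack of order $P(t)$ in the interpolation inequalities between iterates $t$ steps apart. This slack can pay for a force along any other direction. We force one mode in each dyadic time window, as in the classical counterexamples to maximal regularity in the supremum norm (cf. Baillon, 1980).

#### 3.1.3 The noise floor

The sequence $N_k$ increases to a limit $N_\infty$. Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $B$, with eigenvalues $b_1,\dots,b_d$, and define
$$s_i=v_i^\top\Sigma v_i,\qquad K_i=\#\{\tau\in\mathcal T:\tau b_i>1\}.$$

**Proposition 3 (Noise floor).** *We have*
$$N_\infty\asymp\sum_{i=1}^d s_i\Big(K_i+\frac{b_i}{2-b_d}\Big). \tag{4}$$
*If $\kappa=\lambda_{\max}(H)/\mu$ and $M$ has $r$ distinct eigenvalues, then*
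$$1\le K_i\le|\mathcal T|\le\min\Big\{2+\log_2\frac{b_d}{a_1},\ \ r\,(2+\log_2\kappa),\ \ 2d+\log_2\det\frac H\mu\Big\}.$$
*In particular, if $b_d\le3/2$, then $N_\infty\le C\,|\mathcal T|\,\alpha\operatorname{Tr}(MS)$.*

The noise in each direction is thus charged once for every occupied scale at least as slow as its own. The last two bounds on $|\mathcal T|$ do not involve the conditioning of $M$. For instance, with $r$ blockwise learning rates and $b_d\le 3/2$, the floor is $O(r\log(2\kappa)\,\alpha\operatorname{Tr}(MS))$, whatever the ratios between those rates.

For $b_d\le1$, formula (4) specializes as follows:

- Plain stochastic gradient, $M=I$, has $N_\infty\asymp\alpha\operatorname{Tr}\big(S\,(I+\log(H/\mu))\big)$.
- The Newton preconditioner, $M=H^{-1}$, has $N_\infty\asymp\alpha\,(1+\log\kappa)\operatorname{Tr}(H^{-1}S)$.

### 3.2 Limitations of scalar constants and of quadratic models

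**Scalar constants.** For $b_d\le3/2$, applying the result of Grimmer and Shen (2026) to the last $\lceil1/a_1\rceil$ steps of the normalized problem gives a floor of order
$$\big(1+\log(b_d/a_1)\big)\operatorname{Tr}\Sigma.$$
When $b_d\ge2a_1$, no bound using only $a_1$, $b_d$ and $\operatorname{Tr}\Sigma$ can do better. This follows from Proposition 2 with $A=a_1I$ and $B=b_dI$. On Example 1, the noise floors compare as follows.

| Bound | Order of the noise floor |
|---|---|
| Thomas et al. (2020), inequality (2) | $\alpha/\varepsilon$ |
| Best possible from the scalar constants | $\alpha\log(1/\varepsilon)$ |
| Proposition 1, tight by Proposition 2 | $\alpha$ |

**Quadratic models.** For a quadratic with normalized Hessian $Q$, summing the geometric series for the covariance of the iterates gives a floor of at most
$$\tfrac12\operatorname{Tr}\big(\Sigma(2I-Q)^{-1}\big)\le\frac12\sum_i\frac{s_i}{2-b_i}. \tag{5}$$
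The left side is the limit-cycle formula of Thomas et al. (2020, Proposition 4). It can miss each of the two terms of (4).

**Example 2 (Many scales, well-conditioned loss).** Take $H=2\mu I$, $\alpha=1/(2\mu)$, $M=\operatorname{diag}(1,\frac12,\dots,2^{1-d})$ and $S=\operatorname{diag}(1,0,\dots,0)$. Every quadratic has a floor of at most $\alpha/2$. Yet $N_\infty\asymp\alpha d$, although $f$ has condition number at most $2$.

**Example 3 (Edge of stability).** Let $0<h\le1$ and $0<\delta\le1$. Take $A=\frac h2I$, $B=\operatorname{diag}(h,2-\delta)$ and $\Sigma=\operatorname{diag}(1,0)$, so that the sharp direction receives no noise. Every quadratic has a floor of at most $1/2$. Yet $N_\infty\asymp1+h/\delta$, which diverges as $\delta\to0$.

## 4 Conclusion and open questions

When $H\succeq2\mu I$, the dimension-free worst case of preconditioned stochastic gradient under (1) is of order $\rho^{2k}\Delta_0+N_k$. The upper bound holds for every $H$.

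Several questions remain. Our constants are large and we have not optimized them, so (3) remains numerically sharper for isotropic problems with short steps. The hard instances depend on the horizon and use replication, and the worst case in a prescribed small dimension may be lower. We also do not know the sharp transition from (4) to (5) as $H$ approaches $\mu I$, or the analogue of (4) for momentum.

## A Proofs

### A.1 Normalization and Moreau envelopes

Let $\theta^*$ minimize $f$. Set $x=(\alpha M)^{-1/2}(\theta-\theta^*)$ and $F(x)=f(\theta)-f(\theta^*)$. Then $A\preceq\nabla^2F\preceq B$, $\min F=0$, and
$$x_{t+1}=T(x_t)+\xi_{t+1},\qquad T(x)=x-\nabla F(x).$$
Conditionally on the past, $\xi_{t+1}$ has mean zero and covariance at most $\Sigma$. We write $|x|_R^2=\langle x,Rx\rangle$.

For all $x,y$, there is an admissible $Q$ with
$$\nabla F(x)-\nabla F(y)=Q(x-y). \tag{6}$$
If $F$ is $C^2$, take the average Hessian on the segment. In general, mollify $F$ and use the compactness of the set of admissible matrices.

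Since $\|I-Q\|\le\rho$, identity (6) gives the first two of the inequalities
$$|T(x)-T(y)|\le\rho|x-y|,\qquad|\nabla F(T(x))|\le\rho|\nabla F(x)|,\qquad F(T(x))\le\rho^2F(x). \tag{7}$$
The third is a theorem of Taylor et al. (2018). It states that, on an $a$-strongly convex and $b$-smooth function, a gradient step of size $\gamma\le2/b$ multiplies the suboptimality by at most $\max\{(1-\gamma a)^2,(1-\gamma b)^2\}$.

For $\tau>0$, let
$$F_\tau(x)=\min_p\Big\{F(p)+\frac{|x-p|^2}{2\tau}\Big\},$$
with minimizer $p_\tau(x)$, and let $F_0=F$. The standard identities for the envelope are
$$h_\tau(x):=\nabla F_\tau(x)=\nabla F(p_\tau(x))=\frac{x-p_\tau(x)}\tau,\qquad F_\tau(x)=F(p_\tau(x))+\frac\tau2|h_\tau(x)|^2.$$

Let $B_\tau=B(I+\tau B)^{-1}$. Applying (6) to the pairs $(x,p_\tau(x))$ and $(p_\tau(x),p_\tau(y))$ gives admissible $Q,Q'$ such that
$$\nabla F(x)=(I+\tau Q)h_\tau(x),\qquad h_\tau(x)-h_\tau(y)=R(x-y), \tag{8}$$
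where $R=Q'(I+\tau Q')^{-1}$. Since $0\preceq R\preceq B_\tau$, and $B_\tau$ is at most both $B$ and $I/\tau$, we obtain
$$|h_\tau(x)|\le|\nabla F(x)|,\qquad|h_\tau(x+e)-h_\tau(x)|\le\min\big\{|e|/\tau,\ |e|_B/\sqrt\tau\big\}, \tag{9}$$
$$F_\tau(x+e)\le F_\tau(x)+\langle\nabla F_\tau(x),e\rangle+\tfrac12|e|_{B_\tau}^2. \tag{10}$$
Inequality (10) also holds for $\tau=0$.

Define
$$m_\tau(t)=\mathbb E F_\tau(x_t),\qquad G_\tau(t)=\mathbb E|\nabla F_\tau(x_t)|^2,\qquad\Psi_\tau(t)=m_\tau(t)+3\tau G_\tau(t).$$
Then $m_\tau\le\Psi_\tau\le7m_\tau$ and $\Psi_0(t)=\mathbb E[\Delta_t]$. By (10),
$$m_\tau(t+1)\le\mathbb EF_\tau(T(x_t))+\tfrac12\operatorname{Tr}(\Sigma B_\tau). \tag{11}$$
The trace equals $P(\tau)/\tau$ for $\tau>0$ and $\nu$ for $\tau=0$.

Using $T(p_\tau(x))$ as a candidate in the minimum defining $F_\tau(T(x))$, we get $F_\tau(T(x))\le\rho^2F_\tau(x)$ from (7). Hence, for all $\tau\ge0$,
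$$m_\tau(t)\le\rho^{2t}\Delta_0+\tfrac12\min\Big\{t,\frac1{1-\rho}\Big\}\operatorname{Tr}(\Sigma B_\tau). \tag{12}$$

### A.2 Proof of Proposition 1

We first show how to cross a gap in $\Lambda$.

**Lemma 1.** *Let $0<\tau<\tau'$. Suppose that each $\lambda\in\Lambda$ satisfies $\lambda\ge1/\tau$ or $\lambda\le2/\tau'$. Then, for all $t$,*
$$m_\tau(t)\le\tfrac12\Psi_\tau(t)+\tfrac12\Psi_{\tau'}(t).$$

*Proof.* Fix $x$. Let $p,p'$ be its two proximal points and $h,h'$ the two envelope gradients, so that $p-p'=\tau'h'-\tau h$. By convexity,
$$F_\tau(x)-F_{\tau'}(x)\le\langle h,p-p'\rangle+\frac\tau2|h|^2-\frac{\tau'}2|h'|^2\le\tau'\langle h,h'\rangle.$$
By (6), $h-h'=Q(p-p')$ with $Q$ admissible. This reads $(I+\tau Q)h=(I+\tau'Q)h'$.

Consider a coordinate $j$ in an orthonormal eigenbasis of $Q$, with eigenvalue $\lambda\in\Lambda$. If $\lambda\ge1/\tau$, then
$$\tau'h_jh_j'=\frac{\tau'(1+\tau\lambda)}{1+\tau'\lambda}h_j^2\le\Big(\frac1\lambda+\tau\Big)h_j^2\le2\tau h_j^2.$$
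If $\lambda\le2/\tau'$, then $\tau'h_jh_j'\le\tau'(1+\tau'\lambda)(h_j')^2\le3\tau'(h_j')^2$. Therefore
$$F_\tau(x)\le F_{\tau'}(x)+3\tau|h|^2+3\tau'|h'|^2.$$
Add $F_\tau(x)$ to both sides, divide by two, and take expectations at $x=x_t$. ∎

The next lemma pays for the gradient term in $\Psi_\tau$ by going back $O(\tau)$ steps.

**Lemma 2.** *For every integer $\tau\ge1/\delta$ and every $t\ge36\tau$,*
$$\Psi_\tau(t)\le m_\tau(t-36\tau)+25000\,P(\tau).$$

*Proof.* Write $h=h_\tau$ and $P=P(\tau)$.

*Step 1: the envelope decreases.* Let $\beta=b_d/(1+\tau b_d)\le1$, so that $B_\tau\preceq\beta I$. By (8) and (10),
$$F_\tau(T(x))-F_\tau(x)\le\big\langle h(x),\big(-U+\tfrac\beta2U^2\big)h(x)\big\rangle,\qquad U=I+\tau Q.$$
The eigenvalues of $U$ lie in $[1,1+\tau b_d]$. The convex function $u\mapsto-u+\beta u^2/2$ is at most $-1/2$ at the left endpoint. At the right endpoint it equals
$$-(1+\tau b_d)\,\delta/2\le-(\delta+b_d)/2=-1.$$
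Together with (11), this gives
$$m_\tau(r+1)\le m_\tau(r)-\tfrac12G_\tau(r)+\frac P{2\tau}. \tag{13}$$

*Step 2: its gradient cannot grow quickly.* Fix $r$ with $t-36\tau\le r\le t$. Start a noiseless trajectory at $y_r=p_\tau(x_r)$, with $y_{j+1}=T(y_j)$, and put $e_j=x_j-y_j$. Then $e_r=\tau h(x_r)$ and
$$e_{j+1}=(I-Q_j)e_j+\xi_{j+1}$$
with $Q_j$ admissible. By (7) and (9), $|h(y_t)|\le|\nabla F(y_r)|=|h(x_r)|$.

Let $\Pi$ be the spectral projector of $B$ for the eigenvalues at most $1/\tau$, and let $\pi_j=\sum_{i=r+1}^j\Pi\xi_i$. Since $\min\{1,u\}\le2u/(1+u)$ for $u\ge0$,
$$\operatorname{Tr}(\Sigma(I-\Pi))+\tau\operatorname{Tr}(\Sigma\Pi B)\le2P.$$
Martingale increments are orthogonal, so for $r\le j\le t$,
$$\mathbb E|\pi_j|_B^2+\operatorname{Tr}(\Sigma(I-\Pi))\le72P. \tag{14}$$

For admissible $Q$ and $\pi$ in the range of $\Pi$, completing the square gives
$$\begin{aligned}|(I-Q)e-\pi|^2-|e-\pi|^2&=2\langle\pi,Qe\rangle-\langle e,Q(2I-Q)e\rangle\\&\le\langle\pi,Q(2I-Q)^{-1}\pi\rangle\\&\le\langle\pi,B(2I-B)^{-1}\pi\rangle\le|\pi|_B^2.\end{aligned}$$
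The second inequality uses $Q(2I-Q)^{-1}=2(2I-Q)^{-1}-I$, and the last uses $1/\tau\le1$.

Now
$$e_{j+1}-\pi_{j+1}=(I-Q_j)e_j-\pi_j+(I-\Pi)\xi_{j+1}.$$
By (14), the quantity $\mathbb E|e_j-\pi_j|^2$ therefore grows by at most $72P$ per step. Hence
$$\mathbb E|e_t-\pi_t|^2\le\tau^2G_\tau(r)+2592\,\tau P.$$
Applying (9) from $y_t$ to $y_t+\pi_t$, and from there to $x_t$, yields
$$|h(x_t)|\le|h(x_r)|+|\pi_t|_B/\sqrt\tau+|e_t-\pi_t|/\tau.$$
Squaring and taking expectations gives
$$G_\tau(t)\le6\,G_\tau(r)+8000\,P/\tau. \tag{15}$$

*Step 3: summation.* Sum (13) over $r=t-36\tau,\dots,t-1$. By (15), $\sum_rG_\tau(r)\ge6\tau G_\tau(t)-48000P$. Thus
$$m_\tau(t)+3\tau G_\tau(t)\le m_\tau(t-36\tau)+24018\,P.$$
∎

All scales shorter than $1/\delta$ are handled at once.

**Lemma 3.** *For every integer $\tau\ge1/\delta$ and every $t\ge0$,*
$$m_0(t+\tau)\le\tfrac12m_0(t)+\tfrac12m_\tau(t)+\tfrac12\tau\nu.$$

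*Proof.* Put $g_j=\nabla F(x_{t+j})$ and $u_j=m_0(t+j)-j\nu/2$. Inequalities (10) and (11) for $F_0$ give
$$u_{j+1}\le u_j-\tfrac\delta2\mathbb E|g_j|^2.$$
In particular, $u_j$ is nonincreasing.

Let $y_0=p_\tau(x_t)$, $y_{j+1}=y_j+\xi_{t+j+1}$ and $e_j=x_{t+j}-y_j$. Then $\mathbb EF(y_j)\le\mathbb EF(y_0)+j\nu/2$ and $e_{j+1}=e_j-g_j$. By convexity,
$$u_j-\mathbb EF(y_0)\le\mathbb E\langle g_j,e_j\rangle=\tfrac12\mathbb E\big[|e_j|^2-|e_{j+1}|^2+|g_j|^2\big].$$
Averaging over $0\le j<\tau$ gives
$$u_\tau\le\mathbb E\Big[F(y_0)+\frac{|e_0|^2}{2\tau}\Big]+\frac{u_0-u_\tau}{\delta\tau}\le m_\tau(t)+u_0-u_\tau.$$
Rearranging proves the claim. ∎

**Combining the scales.** Let $\bar k=\min\{k,1/(1-\rho)\}$ and $\tau_1=\lceil1/\delta\rceil$. Since $\delta<2$, we have $\tau_1\le2/\delta$. If $\bar k\le1000\tau_1$, then (12) with $\tau=0$ already proves Proposition 1.

Otherwise, consider the levels
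$$0=\tau_0<\tau_1<\dots<\tau_q=\bar k/1000,$$
where $\tau_2,\dots,\tau_{q-1}$ are the elements of $\mathcal T$ strictly between $\tau_1$ and $\bar k/1000$, if any.

Each $\lambda\in\Lambda$ lies in $(1/\tau,2/\tau]$ for some $\tau\in\mathcal T$. For $1\le i<q$, that scale is either at most $\tau_i$ or at least $\tau_{i+1}$. So Lemma 1 applies to the pair $(\tau_i,\tau_{i+1})$.

Define the following delays and costs:
$$n_0=\tau_1,\quad c_0=\tfrac12\tau_1\nu;\qquad n_i=36\tau_i,\quad c_i=25000P(\tau_i)\quad(1\le i<q);\qquad c_q=3500P(k).$$
Lemma 3 for $i=0$, and Lemmas 2 and 1 for $1\le i<q$, give
$$\Psi_{\tau_i}(t)\le\tfrac12\Psi_{\tau_i}(t-n_i)+\tfrac12\Psi_{\tau_{i+1}}(t-n_i)+c_i\qquad(t\ge n_i). \tag{16}$$
If $i<q$ and $t<n_i$, or if $i=q$ and $t\le k$, then (12) gives instead
$$\Psi_{\tau_i}(t)\le7\rho^{2t}\Delta_0+c_i. \tag{17}$$

Set $\gamma_q=7$ and $\gamma_i=\gamma_{i+1}/(2\rho^{2n_i}-1)$. By Bernoulli's inequality, $2\rho^{2n_i}-1\ge1-4n_i/\bar k$. Since the intermediate levels are distinct powers of two,
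$$\sum_{i<q}n_i\le37\tau_1+72\tau_q\le0.109\,\bar k.$$
The denominators therefore lie in $(0,1]$ and their product is at least $1/2$. So $7\le\gamma_i\le14$ for every $i$.

We claim that, for all $i$ and all $t\le k$,
$$\Psi_{\tau_i}(t)\le\gamma_i\rho^{2t}\Delta_0+2\sum_{j=i}^qc_j.$$
This follows by induction on $t$. The boundary cases are (17). In the other cases, substitute the induction hypothesis in (16) and use $\frac12(\gamma_i+\gamma_{i+1})=\gamma_i\rho^{2n_i}$.

Finally, take $i=0$ and $t=k$. We have $\tau_1\le2\min\{k,1/\delta\}$ and $P(\tau_1)\le P(k)$. The levels $\tau_2,\dots,\tau_{q-1}$ are occupied scales smaller than $k$. Hence $2\sum_jc_j\le CN_k$. ∎

### A.3 Proof of Proposition 2

It suffices to give one instance for $\rho^{2k}\bar\Delta$ and one for each of the three terms of $N_k$, and to keep the worst of the four.

We work in normalized coordinates. A point of the $n$-fold replication is a $d\times n$ matrix. The inner product is the Frobenius one, and $A$, $B$ and $\Sigma$ act by left multiplication. The noise constraint reads $\operatorname{Var}\langle\xi,w\rangle\le|w|_\Sigma^2/n$ for all $w$.

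Put $\bar Q=(A+B)/2$ and $D=B-A$. The assumption $B\succeq2A$ implies
$$D\succeq\tfrac12B\succ0,\qquad D\succeq\tfrac23\bar Q. \tag{18}$$

#### A.3.1 The terms attained by quadratics

A noiseless quadratic with Hessian $A$ or $B$, started along the appropriate extreme eigenvector, attains $\rho^{2k}\bar\Delta$. If $\Sigma=0$ we are done. So assume $\Sigma\ne0$, which gives $P(1)>0$.

Let
$$V(t)=\sum_{j<t}\operatorname{Tr}\big(\Sigma\bar Q(I-\bar Q)^{2j}\big).$$
For $0<\lambda<2$ and $t\ge1$,
$$\lambda\sum_{j<t}(1-\lambda)^{2j}=\frac{1-(1-\lambda)^{2t}}{2-\lambda}\ge\frac12\cdot\frac{2t\lambda}{1+2t\lambda}.$$
For $\lambda\le1$, this follows from $(1-\lambda)^{2t}\le1/(1+2t\lambda)$. For $\lambda\ge1$, the left side is at least $1$. Since $2\bar Q\succeq B$ and $X\mapsto X(I+X)^{-1}$ is operator monotone,
$$V(t)\ge\tfrac12P(t). \tag{19}$$

Take the quadratic with Hessian $\bar Q$, started at its minimum, with finitely supported additive noise of covariance $\Sigma$. It has $\mathbb E[\Delta_k]=V(k)/2\ge P(k)/4$.

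#### A.3.2 Noise relaxes the interpolation inequalities

For triples $X=(x,g,\phi)$ and $X'=(x',g',\phi')$, put $e=x-x'$ and $y=g-g'-Ae$, and define
$$J(X,X')=\phi-\phi'-\tfrac12\langle g+g',e\rangle+\tfrac12\langle y,e\rangle-\tfrac12|y|_{D^{-1}}^2.$$

By Taylor et al. (2017, Theorem 4), finitely many triples are the points, gradients and values of a convex $1$-smooth function if and only if every ordered pair satisfies
$$\phi\ge\phi'+\langle g',x-x'\rangle+\tfrac12|g-g'|^2.$$
Apply this to $F-\frac12|\cdot|_A^2$ in the variable $D^{1/2}x$. It shows that, if $J\ge0$ for all ordered pairs, the triples are interpolated by a $C^1$ function $F$ for which $F-\frac12|\cdot|_A^2$ and $\frac12|\cdot|_B^2-F$ are convex.

If the points are distinct and $J>0$ for all distinct pairs, then $F$ can be taken $C^\infty$. Indeed, the inequalities then persist for $A+\varepsilon I$ and $B-\varepsilon I$ with $\varepsilon$ small. Interpolate in this smaller class and mollify. Then restore the prescribed values and gradients by adding affine functions multiplied by fixed bump functions with disjoint supports. These corrections tend to zero in $C^2$ with the mollification radius.

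**Lemma 4.** *Let $Z_t=(z_t,w_t,\phi_t)$, $0\le t\le k$, be triples with $z_t,w_t\in\mathbb R^{d\times m}$. Suppose that $Z_0=0$, that $z_{t+1}=z_t-w_t$, and that*
$$J(Z_t,Z_l)\ge-\tfrac1{100}P(|t-l|)\qquad\text{for all }t\ne l. \tag{20}$$
*Then, in some replication, there is a finite average of $C^\infty$ losses satisfying (1) for which $\Delta_0=0$ and $\Delta_k\ge\phi_k$ on every run.*

*Proof.* *Step 1: a tree of quadratic trajectories.* Let $n\ge3m$ be large, and take a rooted tree of depth $k$ in which each internal node has $N=n^2$ children. For each non-root node $v$, independently draw a $d\times n$ matrix with independent $\mathcal N(0,\Sigma/(2n))$ columns. Subtract from it the average over the $N$ children of its parent, and call the result $\xi_v$. Define
$$y_{\rm root}=0,\qquad y_v=(I-\bar Q)y_{{\rm parent}(v)}+\xi_v.$$

We claim that the following hold simultaneously, with probability tending to one as $n\to\infty$.

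1. For every internal node $v$ and every $w$, its children $vi$ satisfy $\frac1N\sum_i\langle\xi_{vi},w\rangle^2\le|w|_\Sigma^2/(n+m)$.
2. Distinct nodes $v,v'$ of depths $t,l$ satisfy $|y_v-y_{v'}|_D^2\ge\frac18P(\max\{1,|t-l|\})$.
3. Distinct nodes $v,v'$ satisfy $|y_v-y_{v'}|_\Sigma>0$.

The tree has polynomial size in $n$. It is therefore enough to show that each individual failure has probability $e^{-\Omega(n)}$, uniformly over the nodes.

For the first property, an $N\times dn$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt{dn}+u$, except with probability $e^{-u^2/2}$ (Davidson and Szarek, 2001). With $u=n/10$ and $n$ large, the squared norm is at most $3N/2$. Centering only decreases empirical second moments, so the left side is at most $3|w|_\Sigma^2/(4n)\le|w|_\Sigma^2/(n+m)$.

For the second, suppose $t\ge l$. Let $s\ge\max\{1,t-l\}$ be the distance from $v$ to its last common ancestor with $v'$. Before centering, the last $s$ draws leading to $v$ are independent of all other terms in $y_v-y_{v'}$. By (18) and (19), their contribution to $\mathbb E|y_v-y_{v'}|_D^2$ is
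$$\frac12\sum_{j<s}\operatorname{Tr}\big(D(I-\bar Q)^j\Sigma(I-\bar Q)^j\big)\ge\frac{V(s)}3\ge\frac{P(s)}6.$$
Centering changes each $y_v$ by $O(N^{-1/2})$ in $L^2$, so it changes the expectation by $o(1)$. The columns of $y_v-y_{v'}$ remain independent, identically distributed centered Gaussians, with covariance $O(1/n)$. Bernstein's inequality now gives the claim, since $P(s)\ge P(1)>0$.

The third property holds almost surely for large $n$, because the difference is Gaussian and $\mathbb E|y_v-y_{v'}|_\Sigma^2\ge\frac12\operatorname{Tr}(\Sigma^2)-o(1)>0$.

Fix a realization with all three properties.

*Step 2: the objective.* To a node $v$ of depth $t$, assign the following triple $X_v$ in the $(m+n)$-fold replication:
$$x_v=(z_t,y_v),\qquad g_v=(w_t,\bar Qy_v),\qquad\phi_v=\phi_t+\tfrac12|y_v|_{\bar Q}^2.$$
The function $J$ is additive over blocks of columns, and $\bar Q-A=D/2$. So, for distinct nodes of depths $t$ and $l$, property 2 and (20) give
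$$J(X_v,X_{v'})=J(Z_t,Z_l)+\tfrac18|y_v-y_{v'}|_D^2\ge\big(\tfrac1{64}-\tfrac1{100}\big)P(\max\{1,|t-l|\})>0.$$
Thus a $C^\infty$ function $F$ with $A\preceq\nabla^2F\preceq B$ interpolates all the triples. The root is its minimizer and has value zero.

*Step 3: the losses.* By property 3, we can choose $r_0>0$ smaller than half of every distance $|x_v-x_{v'}|_\Sigma$ between distinct nodes. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near zero, vanishes on $[r_0,\infty)$, and satisfies $|(r\chi(r))'|\le1$. A nonincreasing cutoff with slope at least $-1$ in the variable $\log r$ has these properties. For $i=1,\dots,N$, set
$$\ell_i(x)=F(x)-\sum_{v\text{ internal}}\chi(|x-x_v|_\Sigma)\,\big\langle(0,\xi_{vi}),\,x-x_v\big\rangle.$$
These losses average to $F$, and the terms of the sum have disjoint supports.

The Jacobian of $y\mapsto\chi(|y|)y$ is symmetric, with eigenvalues $\chi(r)$ and $(r\chi(r))'$ at $r=|y|$. Hence $x\mapsto\chi(|x|_\Sigma)x$ is $1$-Lipschitz for the seminorm $|\cdot|_\Sigma$. Property 1 then gives
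$$\operatorname{Var}_i\langle\nabla\ell_i(x),w\rangle\le|w|_\Sigma^2/(n+m)\qquad\text{for all }x,w.$$
This is the required noise bound.

Finally, $x_v-\nabla\ell_i(x_v)=x_{vi}$. Stochastic gradient started at the root therefore walks down the tree, and $F(x_k)\ge\phi_k$. ∎

#### A.3.3 Forcing one mode

Let $\lambda\in\Lambda$. Choose an admissible $Q$ and a unit vector $v$ with $Qv=\lambda v$. Given a real sequence $u_t$ with $u_0=0$, define
$$\zeta_0=0,\qquad\zeta_{t+1}=(1-\lambda)\zeta_t+u_t,\qquad Z_t=\big(\zeta_tv,\ (\lambda\zeta_t-u_t)v,\ \tfrac\lambda2\zeta_t^2\big). \tag{21}$$
These triples satisfy $Z_0=0$ and the recursion required by Lemma 4. We claim that
$$J(Z_t,Z_l)\ge-3(|u_t|+|u_l|)\,|\zeta_t-\zeta_l|-\frac{(u_t-u_l)^2}\lambda. \tag{22}$$

Write $\zeta=\zeta_t-\zeta_l$, $u=u_t-u_l$ and $y=(Q-A)v$. Expanding the definition of $J$ gives
$$J(Z_t,Z_l)=\tfrac12(u_t+u_l)\zeta+\tfrac12\zeta^2\big(\langle y,v\rangle-|y|_{D^{-1}}^2\big)+\zeta u\big(\langle y,D^{-1}v\rangle-\tfrac12\big)-\tfrac12u^2|v|_{D^{-1}}^2.$$
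Since $0\preceq Q-A\preceq D$, we have $|y|_{D^{-1}}^2\le\langle y,v\rangle\le\lambda$. Since $D\succeq Q/2$ by (18), we have $|v|_{D^{-1}}^2\le2/\lambda$. The Cauchy–Schwarz inequality then gives $|\langle y,D^{-1}v\rangle|\le\sqrt2$, and (22) follows.

#### A.3.4 The sum over occupied scales

The scales $\tau\in\{1,2\}$ contribute at most $2P(k)$ to $N_k$, so they are covered by Section A.3.1.

For each $\tau\in\mathcal T$ with $4\le\tau\le k$, choose $\lambda\in\Lambda\cap(1/\tau,2/\tau]$ and apply (21) with
$$u_t=\frac U\tau\max\Big\{0,\ 1-\frac{|t-(k-3\tau/4)|}{\tau/4}\Big\},\qquad U=\sqrt{\frac{\tau P(\tau)}{2000}}.$$
This force vanishes outside the open window $(k-\tau,\,k-\tau/2)$ and has total sum $U/4$. Thus $0\le\zeta_t\le U/4$ and $|\zeta_{t+1}-\zeta_t|\le U/\tau$.

With $\eta=\min\{1,|t-l|/\tau\}$, we have
$$|u_t|+|u_l|\le2U/\tau,\qquad|\zeta_t-\zeta_l|\le U\eta,\qquad(u_t-u_l)^2\le4\eta U^2/\tau^2.$$
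The monotonicity properties of $P$ give $\eta P(\tau)\le P(|t-l|)$. So (22) yields
$$J(Z_t,Z_l)\ge-10\eta U^2/\tau\ge-\tfrac1{200}P(|t-l|).$$
It also yields $J(Z_t,Z_l)\ge0$ when neither $t$ nor $l$ lies in the window.

Place the trajectories of the different scales in separate columns and add their values. The windows are disjoint, so for each pair $(t,l)$ at most two scales contribute negatively to $J$. Hence (20) holds.

At the final time, each scale has
$$\zeta_k\ge(1-2/\tau)^\tau\,U/4\ge U/64,$$
and therefore $\lambda\zeta_k^2/2\ge cP(\tau)$. Lemma 4 provides an instance with
$$\Delta_k\ge c\sum_{\tau\in\mathcal T,\ 4\le\tau\le k}P(\tau).$$

#### A.3.5 The edge of stability

Since $B\prec2I$, we have $P(1)\ge\nu/3$. If $\min\{k,1/\delta\}<2$, the last term of $N_k$ is at most $6P(k)$ and is already covered.

Otherwise, let $s=\lfloor\min\{k,1/\delta\}\rfloor\ge2$. Apply (21) with $\lambda=b_d=2-\delta\ge3/2$ and
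$$u_t=(-1)^tU\ \text{ for }k-s<t<k,\qquad u_t=0\ \text{ otherwise},\qquad U=\sqrt{\frac{P(1)}{1400\,s}}.$$
Then $|\zeta_t|\le sU$. By (22),
$$J(Z_t,Z_l)\ge-12sU^2-4U^2\ge-P(1)/100,$$
so (20) holds.

Because $1-\lambda=-(1-\delta)$, all contributions to $\zeta_k$ have the same sign. Since $(1-\delta)^j\ge(1-1/s)^s\ge1/4$ for $j\le s$,
$$|\zeta_k|=U\sum_{j=0}^{s-2}(1-\delta)^j\ge\frac{sU}8.$$
Thus $\lambda\zeta_k^2/2\ge c\min\{k,1/\delta\}\,\nu$, and Lemma 4 gives the last instance. This completes the proof of Proposition 2. ∎

### A.4 Proof of Proposition 3 and comparison with (2)

In the eigenbasis of $B$,
$$N_\infty=\sum_is_i\Big(1+\sum_{\tau\in\mathcal T}\frac{\tau b_i}{1+\tau b_i}+\frac{b_i}\delta\Big).$$
The $K_i$ terms with $\tau b_i>1$ each lie between $1/2$ and $1$. The other terms are dominated by a geometric series with sum at most $2$. Also, $K_i\ge1$ because $b_i\in\Lambda$. This proves (4).

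An interval $[a,b]$ meets at most $2+\log_2(b/a)$ of the intervals $(1/\tau,2/\tau]$. The three bounds on $|\mathcal T|$ then follow, in order, from these facts:

- $\Lambda\subset[a_1,b_d]$.
- $B\preceq\kappa A$, so $\Lambda\subset\bigcup_i[a_i,\kappa a_i]$, which is a union of $r$ intervals.
- $\prod_i(b_i/a_i)=\det B/\det A=\det(H/\mu)$.

If $b_d\le3/2$, then $b_i/\delta\le3$. Since $\sum_is_i=\alpha\operatorname{Tr}(MS)$, the last assertion of the proposition follows. ∎

**Comparison with (2).** We have
$$2\alpha\mu\mu_M=\lambda_{\min}\big(A^{1/2}(2I-B)A^{1/2}\big).$$
This matrix is at most $A(2I-A)$. It also has the same spectrum as $(2I-B)^{1/2}A(2I-B)^{1/2}$, which is at most $B(2I-B)$. Therefore
$$2\alpha\mu\mu_M\le\min\{a_1(2-a_1),\ b_d(2-b_d)\}=1-\rho^2.$$
This compares the two rates. It also shows that the noise term of (2), which equals $\nu/(4\alpha\mu\mu_M)$, is at least $\nu/(4(1-\rho))$.

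On the other hand, $1-\rho=\min\{a_1,\delta\}$ and $\operatorname{Tr}\Sigma\le\nu/a_1$. Every occupied scale is at most $2/a_1$, so
$$\sum_{\tau\in\mathcal T}P(\tau)\le\nu\sum_{\tau\in\mathcal T}\tau\le4\nu/a_1.$$
Hence $N_k\le6\nu/(1-\rho)$, which is at most $24$ times the noise term of (2).
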